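# A Fourth-Power Sample Threshold for Boosting Variational Inference With Approximate Backtracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Dresdner et al. (2021) choose the mixture weights of Boosting Variational Inference by backtracking on a Monte-Carlo sufficient decrease test. Their $O(1/t)$ rate assumes estimation errors of order $1/t^2$, which takes order $t^4$ samples at iteration $t$. We show that the exponent four is sharp. We study their non-corrective algorithm with exact component selection, exact Frank–Wolfe gaps and polynomial schedules. If at least four trials are allowed and the curvature estimate can move in both directions, then $t^a$ samples with $0<a<4$ give a polynomially slower rate on one fixed instance, whatever the slack in the test. Away from boundary cases, we determine the exact worst-case exponent. It has a phase transition: when noise dominates the slack and an explicit function of the hyperparameters is positive, the curvature estimate diverges exponentially on every instance that meets our regularity assumptions. With the published trial limit, the rate on a family of four Gaussians is then $t^{-2/13+o(1)}$ almost surely.

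## 1 Introduction

Variational Inference (VI) replaces an intractable posterior $p$ by a member of a tractable family $\mathcal Q$. Boosting VI enlarges the search to mixtures, adding one component per iteration in order to solve

$$
f^*=\inf_{q\in\operatorname{conv}(\mathcal Q)}f(q),\qquad f(q)=D^{KL}(q\,\|\,p).
$$

Each new component needs a weight. Dresdner et al. (2021) compute it from a local curvature estimate, which they increase until a sufficient decrease test is passed. The test uses Monte-Carlo values of $f$ and tolerates an additive slack. If it fails too many times, as set by a parameter $\mathrm{IMAX}$, the algorithm falls back on the weight $2/(t+2)$.

Their convergence theorem requires both the slack and the estimation error to be $O(1/t^2)$. Sample averages need order $t^4$ draws to reach this accuracy, yet their experiments use 100. They leave the necessary number of samples open.

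We show that the fourth power is a property of the algorithm, so no sharper analysis can remove it. Our results concern $n_t\asymp t^a$ samples and slack $\varepsilon_t\asymp t^{-b}$, in the setting of Section 4. There, component selection and the gap in the step-size formula are exact, and the test is the only source of error.

Our **main contributions** are the following.

1. We construct one instance on which the rate $t^{-1+o(1)}$ requires both $a\ge4$ and $b\ge2$. This holds for every $\mathrm{IMAX}\ge2$ and all backtracking factors that let the curvature estimate both rise and fall.
2. We identify a collapse regime. If $a<\min\{2b,4\}$ and an explicit drift $\mu$ is positive, the curvature estimate grows like $e^{\mu t}$ on every regular instance. The worst-case rate becomes $t^{-2/(\mathrm{IMAX}+3)+o(1)}$, independently of $a$.
3. When the slack dominates the noise, or the noise dominates and $\mu<0$, we prove matching upper and lower bounds with exponent $\min\{1,a/4,b/2\}$ over regular instances.

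## 2 Related work

| Work | Source of randomness | Type of result |
|---|---|---|
| Pedregosa et al. (2020) | none | rates for backtracking Frank–Wolfe |
| Dresdner et al. (2021) | errors bounded by the slack | $O(1/t)$ for slack $O(1/t^2)$ |
| Berahas et al. (2021), Jin et al. (2021) | errors controlled by the slack | upper bounds down to a noise floor |
| Huang and Zhang (2026) | random search directions | non-convergence of direct search |
| **This work** | errors above or below the slack | matching almost sure exponents |

*Table 1: Results on adaptive step-sizes.*

Boosting VI goes back to Guo et al. (2016) and Miller et al. (2017), and Locatello et al. (2018a,b) analyzed it as a Frank–Wolfe method. Campbell and Li (2019) exhibited failures caused by regularized component selection. The failures studied here occur with exact selection and finite curvature.

For stochastic line-search, sufficient conditions on the estimates are given by Paquette and Scheinberg (2020), Berahas et al. (2021) and Jin et al. (2021). The view of the log step-size as a random walk comes from this literature. So does an accuracy floor proportional to the square root of the noise, and our upper bound is in that spirit.

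The closest negative result is due to Huang and Zhang (2026). They prove that probabilistic direct search can fail to converge with positive probability, and name line-search as a target for a similar theory. Our lower bounds concern a line-search with noisy values, hold with probability one, and identify the rate.

We borrow three further ideas. The probability $1/(k+1)$ in Section 4.1 is the classical law of the waiting time for a record (Chandler, 1952). The harm done by retaining a lucky estimate is known for evolution strategies (Arnold and Beyer, 2002). Our first instance adapts the sparsity lower bound for Frank–Wolfe (Jaggi, 2013), which by itself gives only $\Omega(1/t)$.

## 3 Boosting Variational Inference

All densities are positive on a common space, and $\langle u,v\rangle=\int uv$. The algorithm starts from $q_0\in\mathcal Q$, and its error is $h_t=f(q_t)-f^*$.

**Selecting the next component:** We assume that the linear subproblem has a solution and is solved exactly:

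$$
s_t\in\arg\min_{s\in\mathcal Q}\langle s,\ln(q_t/p)\rangle,\qquad d_t=s_t-q_t,\qquad g_t=-\langle d_t,\ln(q_t/p)\rangle .
$$

This is the case $\delta=1$ of Dresdner et al. (2021). The update is $q_{t+1}=q_t+\gamma_td_t$.

**Predefined step-size:** The global curvature $C_{\mathcal Q}$ is the supremum of $2\gamma^{-2}D^{KL}(q+\gamma(s-q)\,\|\,q)$ over $s\in\mathcal Q$, $q\in\operatorname{conv}(\mathcal Q)$ and $\gamma\in(0,1]$. The choice $\gamma_t=2/(t+2)$ gives $h_t\le2C_{\mathcal Q}/(t+2)$ for $t\ge1$ (Jaggi, 2013).

## 4 Local Boosting With Finitely Many Samples

**Notation:** Let $\hat f(q)$ be the average of $\ln(q/p)$ over $n_t$ independent draws from $q$. Let $\hat g_t$ be the difference between the $n_t$-sample averages of $\ln(q_t/p)$ under $q_t$ and under $s_t$. It may share draws with $\hat f(q_t)$.

**Algorithm:** Algorithm 2 of Dresdner et al. (2021) makes up to $m=\mathrm{IMAX}+2\ge3$ trials. Starting from any $C_{-1}>0$, iteration $t$ proceeds as follows.

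1. Draw $\hat f(q_t)$ and $\hat g_t$ once.
2. For $i=0,\dots,m-1$, set $C^{(i)}=\tau^iC_{t-1}/\eta$ and $\gamma^{(i)}=\min\{g_t/C^{(i)},1\}$. Using fresh draws on the left, accept trial $i$ if
$$
\hat f(q_t+\gamma^{(i)}d_t)\le\hat f(q_t)-\gamma^{(i)}\hat g_t+\tfrac12C^{(i)}(\gamma^{(i)})^2+2\varepsilon_t. \tag{1}
$$
3. Let $R_t$ be the first accepted index and return $(\gamma_t,C_t)=(\gamma^{(R_t)},C^{(R_t)})$. If there is none, set $R_t=m$ and return the *fallback* $(2/(t+2),C^{(m-1)})$.

The exact $g_t$ in step 2 and the reuse of the estimates from step 1 both follow that paper.

**Parameters:** We assume throughout that

$$
1<\eta<\tau^{m-1}.
$$

This says that $C_t$ can both decrease and increase. The published pseudo-code lists $\eta\le1$, but the experiments use $\eta>1$, and we follow them. The schedules are

$$
n_t=\lceil n_0(t+1)^a\rceil,\qquad \varepsilon_t=\varepsilon_0(t+1)^{-b},\qquad a\ge0,\quad b,n_0,\varepsilon_0>0 .
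$$

When $a=0$, we require $n_0$ to exceed a constant depending on the instance and on $(\tau,\eta,m)$.

**Assumption:** An instance is *regular* if the following hold, with $s$ ranging over $\mathcal Q$ and $q$ over $\operatorname{conv}(\mathcal Q)$.

- **(A1)** $C_{\mathcal Q}<\infty$.
- **(A2)** $\sup_{s,q}\mathbb E_s|\ln(q/p)|^k<\infty$ for every $k$.
- **(A3)** $\Delta:=\inf_sf(s)-f^*>0$.
- **(A4)** $\inf_q\operatorname{Var}_q\ln(q/p)>0$. When $a=0$, we also require every weak limit of the laws of $\ln(q/p)$ under $q$ to be atomless and unbounded above.

Condition (A3) says that mixtures improve on single components. Condition (A4) keeps the noise non-degenerate, and restricts us to targets that the mixtures cannot represent exactly.

### 4.1 When noise decides the test

Suppose that the trial steps and the slack are negligible. Then (1) compares independent copies of one random variable. The first $k$ trials fail when the baseline $\hat f(q_t)$ is the smallest of $k+1$ copies, which has probability $1/(k+1)$. The fallback probability and the mean increment of $\ln C_t$ are then

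$$
\pi=\frac1{m+1},\qquad \mu=\Big(\frac12+\frac13+\dots+\frac1m\Big)\ln\tau-\ln\eta .
$$

Neither depends on the instance. We also define

$$
r=\lim_{t\to\infty}2\varepsilon_t\sqrt{n_t}\in[0,\infty],\qquad \beta=\min\{1,a/4,b/2\}.
$$

The parameters are *stable* if $r\ge r_0$, or if $r=0$ and $\mu<0$. Here $r_0$ is a finite constant from Lemma 3, depending on the instance and on $(\tau,\eta,m)$.

## 5 Convergence Analysis

The first theorem applies to all parameters allowed in Section 4. Proofs are in Appendix A.

**Theorem 1 (Lower bound).** *On the regular instance of Section 6.1, almost surely,*
$$
h_t\ge t^{-\max\{\beta,\,4\pi\}-o(1)} .
$$
*If the parameters are stable, then $h_t\ge t^{-\beta-o(1)}$ almost surely.*

The second shows that, when $\mu>0$, the situation of Section 4.1 is eventually reached and never left.

**Theorem 2 (Collapse).** *Let $a<\min\{2b,4\}$ and $\mu>0$. On every regular instance and from every initialization, almost surely,*
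$$
\frac{\ln C_t}{t}\to\mu,\qquad \frac{\#\{j<t:R_j=m\}}t\to\pi,\qquad h_t\le t^{-2\pi+o(1)} .
$$
*On the Gaussian instance of Section 6.2, $h_t=t^{-2\pi+o(1)}$ almost surely.*

**Theorem 3 (Upper bound).** *On every regular instance with stable parameters, $h_t\le t^{-\beta+o(1)}$ almost surely.*

| Regime | Condition | Worst-case exponent |
|---|---|---|
| slack dominates | $a>2b$, or $a=2b$ and $r\ge r_0$ | $\min\{1,b/2\}$ |
| noise dominates, $\mu<0$ | $a<2b$ | $\min\{1,a/4\}$ |
| noise dominates, $\mu>0$ | $a<\min\{2b,4\}$ | $2/(\mathrm{IMAX}+3)$ |

*Table 2: Exact exponents over regular instances.*

Since $4\pi<1$ for $m\ge4$, Theorems 1 and 3 give the threshold.

**Corollary 4.** *Let $\mathrm{IMAX}\ge2$. A guarantee $h_t\le t^{-1+o(1)}$ on regular instances requires $a\ge4$ and $b\ge2$. It holds for $a=4$ and $b=2$ once $\varepsilon_0\sqrt{n_0}$ is large enough for the instance.*

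### 5.1 Discussion

Dresdner et al. (2021) use $b=2$ and $\mathrm{IMAX}=10$, so $\mu\approx2.103\ln\tau-\ln\eta$. This is positive for nine of the twenty pairs in their hyperparameter grid. It is also positive for the factors $\tau=2$, $1/\eta=0.9$ recommended by Pedregosa et al. (2020).

For these settings, $t^{3.9}$ samples give the same worst-case rate $t^{-2/13+o(1)}$ as a large constant batch. The estimates $C_t$ diverge although $C_{\mathcal Q}$ is finite. One iteration in thirteen ends in a fallback, so early termination need not indicate high curvature. This is consistent with the published theorem, whose accuracy assumption fails in this regime.

The cost comes from the form of (1). Its noiseless version without slack is equivalent to $D_t(\gamma)\le C\gamma^2/2$, where

$$
D_t(\gamma)=D^{KL}(q_t+\gamma d_t\,\|\,q_t)=\mathbb E_{q_t}\,\varphi\big(\gamma(s_t/q_t-1)\big),\qquad\varphi(v)=(1+v)\ln(1+v)-v .
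$$

This expectation can be estimated to constant relative accuracy.

**Proposition 5.** *Assume (A1)–(A3) and $\sup_{s,q}\mathbb E_q(s/q)^k<\infty$ for all $k$. Replace (1) by $\hat D_t(\gamma^{(i)})\le C^{(i)}(\gamma^{(i)})^2/2$, where $\hat D_t$ is the $n_t$-sample average of the integrand above. Then, for every $a>0$, $h_t=O(1/t)$ almost surely.*

**Limitations:** All results, including Proposition 5, use exact $s_t$ and $g_t$. We do not treat away-steps, pairwise steps, or the rescaled quadratic term used in the published experiments. The statements are asymptotic. For parameters outside Table 2, we prove only the first bound of Theorem 1.

## 6 Hard instances

### 6.1 Orthogonal components

Let $e_1,e_2,\dots$ be the Rademacher functions on $[0,1]$, which are independent uniform signs. On $[0,1]\times\mathbb R$, take

$$
\mathcal Q=\big\{(1+\tfrac12e_j(y))\,\mathcal N(w;0,1):j\ge1\big\},\qquad p(y,w)=\mathcal N(w;1,1).
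$$

For a mixture $q$ with weights $\alpha_j$, put $v=\frac12\sum_j\alpha_je_j$ and $Y=1/\sum_j\alpha_j^2$. Then $|v|\le\frac12$, $\int v^2dy=1/(4Y)$, and

$$
\ln(q/p)=\ln(1+v)+\tfrac12-w,\qquad f(q)=\tfrac12+\int\varphi(v)\,dy,\qquad f^*=\tfrac12 .
$$

Conditioning on the other signs shows that $\int e_j\ln(1+v)\,dy$ is zero if $\alpha_j=0$ and positive otherwise. Hence an unused component is always selected, and the gap is $\int v\ln(1+v)\,dy$. On $[-\frac12,\frac12]$ we have $\varphi(v)\ge v^2/3$ and $\frac23v^2\le v\ln(1+v)\le2v^2$. Therefore

$$
h_t\ge\frac1{12Y_t},\qquad \frac16\le g_tY_t\le\frac12,\qquad \frac1{Y_{t+1}}=\frac{(1-\gamma_t)^2}{Y_t}+\gamma_t^2 . \tag{2}
$$

The instance is regular. The ratios $s/q$ are bounded, $\Delta\ge1/12$, and $\ln(q/p)$ is a standard Gaussian plus an independent bounded variable.

### 6.2 Four Gaussians

Let $\mathcal Q$ consist of the identity-covariance Gaussians on $\mathbb R^2$ with *inner* means $(\pm1,0)$ and *outer* means $(\pm2,-\frac12)$. Take

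$$
p=\tfrac12\mathcal N((-1,1),I)+\tfrac12\mathcal N((1,1),I).
$$

Let $q^*$ be the equal mixture of the inner components, and let $W(q)$ be the total outer weight of $q$. In coordinates $(y,w)$ we have $\ln(q^*/p)=\frac12-w$. Thus $f^*=\frac12$ and

$$
f(q)-f^*=D^{KL}(q\,\|\,q^*)+\tfrac12W(q). \tag{3}
$$

This gives (A3). Condition (A1) follows from $C_{\mathcal Q}\le2\max_{s,s'}\chi^2(s\|s')$, and (A2) from the at most linear growth of $|\ln(q/p)|$. Each $\ln(q/p)$ is real-analytic and tends to $+\infty$ as $w\to-\infty$, so its law is atomless and unbounded above. Continuity over the compact simplex of weights gives (A4).

*At an inner component, the algorithm selects an outer one and the gap is positive.* By symmetry, consider $q=\mathcal N((1,0),I)$, for which $\ln(q/p)=y-\ln\cosh y+\frac12-w$. A component with mean $(y_0,w_0)$ has linear cost $\ell(y_0)+\frac12-w_0$, where

$$
\ell'(y_0)=1-\mathbb E_{\mathcal N(y_0,1)}\tanh y .
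$$

This derivative is positive, and is at least one for $y_0\le0$. So the mean $(-2,-\frac12)$ has strictly lower cost than both inner means.

## 7 Conclusion

In the setting studied here, the accuracy assumed by Dresdner et al. (2021) has the right exponent for their algorithm. With fewer samples, the rate either degrades with the noise or collapses to one set by the trial limit. Estimating the Bregman term directly avoids both outcomes. The corrective variants and inexact gaps remain open.

## A Proofs

### A.1 Definitions

We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before the draws of iteration $t$. Bounds on these hold for every possible state $(q_t,C_{t-1})$. The letters $K,c$ denote positive constants that may change between lines. The phrase "for large $t$" includes that $n_t$ exceeds a constant, which is our convention when $a=0$.

The trial steps are determined by the history, so we may draw all $m$ trial estimates in advance. Let $U$, $U'$ and $U_i$ be $\sqrt{n_t}$ times the errors of $\hat f(q_t)$, $\hat g_t$ and the $i$-th trial estimate. Set

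$$
\theta_i=\sqrt{n_t}\Big(\tfrac12C^{(i)}(\gamma^{(i)})^2-D_t(\gamma^{(i)})+2\varepsilon_t\Big),\qquad
\zeta_t=2\varepsilon_t+\frac{|U|+|U'|+\sum_i|U_i|}{\sqrt{n_t}} .
$$

Let $\lambda=\tau^{m-1}/\eta>1$ and $J_t=\ln(C_t/C_{t-1})\in[-\ln\eta,\ln\lambda]$. A fallback has $J_t=\ln\lambda>\mu$. Moreover,

$$
\mathbb E_tJ_t=\ln\tau\sum_{k=1}^{m-1}\mathbb P_t(R_t\ge k)-\ln\eta . \tag{4}
$$

### A.2 Known facts

We use the following standard results.

- *Marcinkiewicz–Zygmund.* For $k\ge2$ and centered i.i.d. $X_j$, $\mathbb E|n^{-1/2}\sum_{j\le n}X_j|^k\le K_k\mathbb E|X_1|^k$. By (A2), every moment of $U,U',U_i$ is therefore uniformly bounded.
- *Hoeffding and Azuma.* If $|T|\le B$, then $\mathbb Ee^{\xi T}\le e^{\xi\mathbb ET+\xi^2B^2/2}$. A martingale with increments bounded by $B$ gains at least $x$ in $k$ steps with probability at most $e^{-x^2/(2kB^2)}$. In particular, it is $o(k)$ almost surely.
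- *Ville.* A nonnegative supermartingale starting at one ever exceeds $x$ with probability at most $1/x$.
- *Lévy.* For an event $E$ determined by the whole run, $\mathbb P_t(E)\to\mathbf 1_E$ almost surely.

### A.3 One iteration

**Lemma 1.** *Assume (A1)–(A3). For a constant $G$:*

*(a) $f(q_t+\gamma d_t)=f(q_t)-\gamma g_t+D_t(\gamma)$, and $\Delta\gamma^2/2\le D_t(\gamma)\le C_{\mathcal Q}\gamma^2/2$.*

*(b) $0\le h_t\le g_t\le G$ and $g_{t+1}\le g_t+K\gamma_t$.*

*(c) Every step satisfies $h_{t+1}\le(1-\gamma_t)h_t+C_{\mathcal Q}\gamma_t^2/2$. A step accepted by (1) satisfies $h_{t+1}\le h_t-\gamma_tg_t/2+\zeta_t$.*

*Proof.* The identity in (a) is direct, and the upper bound is the definition of $C_{\mathcal Q}$. Convexity gives $h_t\le g_t$, and (A2) gives $g_t\le G$. Hence
$$
D_t(1)=f(s_t)-f(q_t)+g_t\ge f(s_t)-f^*\ge\Delta .
$$
The function $\varphi(v)/v^2=\int_0^1\frac{1-y}{1+yv}dy$ is decreasing, with values $1$ at $v=-1$ and $\frac12$ at $v=0$. So $\varphi(\gamma v)\ge\gamma^2\varphi(v)/2$ for all $v\ge-1$, which proves the lower bound in (a).

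For (b), write $g_t=f(q_t)-\min_s\langle s,\ln(q_t/p)\rangle$. Since $q_{t+1}\ge(1-\gamma_t)q_t$,
$$
g_{t+1}\le g_t+C_{\mathcal Q}\gamma_t^2/2-\ln(1-\gamma_t).
$$
This suffices if $\gamma_t\le\frac12$. Otherwise use $g_{t+1}\le2G\gamma_t$.

Part (c) follows from (a), (b), the test (1), and $C^{(i)}\gamma^{(i)}\le g_t$. ∎

By (a), trial $i$ is rejected exactly when

$$
U_i-U+\gamma^{(i)}U'>\theta_i . \tag{5}
$$

**Lemma 2.** *On a regular instance, for all $\delta,L>0$ there are $\delta',p_L>0$, independent of $n_0$, such that the following hold for large $t$ and $1\le k\le m$.*

*(a) If $\gamma^{(0)}\le\delta'$ and all $\theta_i\le\delta'$, then $\mathbb P_t(R_t\ge k)\ge\frac1{k+1}-\delta$.*

*(b) If $\gamma^{(0)}\le\delta'$ and all $\theta_i\ge-\delta'$, then $\mathbb P_t(R_t\ge k)\le\frac1{k+1}+\delta$.*

*(c) If all $\theta_i\le L$, then $\mathbb P_t(R_t=m)\ge p_L$.*

*(d) If $\theta_0\ge L$, then $\mathbb P_t(R_t>0)\le K/L^2$. If all $\theta_i\le-L$, then $\mathbb P_t(R_t<m)\le K/L^2$. Here $K$ is independent of $L$ and $n_0$.*

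*Proof.* Part (d) is Chebyshev's inequality applied to (5).

Consider any sequence of states with $t\to\infty$, allowing $n_0$ to vary if $a=0$. The laws of the normalized errors $U,U_i$ are tight. Along a subsequence, the sample size either diverges or is constant. In the first case, limit laws are non-degenerate Gaussians by Lyapunov's central limit theorem. In the second, they are centered and rescaled convolution powers of the laws in (A4). So every limit law is atomless and unbounded above.

It follows that $\mathbb P_t(U_i>L')$ is bounded away from zero for each fixed $L'$ and large $t$. Choose $K$ with $\mathbb P_t(|U|+|U'|\le K)\ge\frac12$. Taking $L'=L+K$ and using the independence of the trial samples proves (c).

For (a) and (b), let $V_0,\dots,V_{m-1}$ be independent copies of $U$, independent of $(U,U')$. Build the sample for $U_i$ from the sample for $V_i$ by replacing each point, with probability $\gamma=\gamma^{(i)}$, by a draw from $s_t$. For $\gamma\le\frac12$, corresponding summands differ in mean square by at most

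$$
\mathbb E_{q_t}\ln^2\big(1+\gamma(s_t/q_t-1)\big)+K\gamma\le4\gamma^2\chi^2(s_t\|q_t)+K\gamma .
$$

Fatou's lemma gives $\chi^2(s_t\|q_t)\le C_{\mathcal Q}$. Hence, for every sample size,

$$
\mathbb E_t\big(U_i+\gamma^{(i)}U'-V_i\big)^2\le K\gamma^{(0)} . \tag{6}
$$

If (a) or (b) were false, it would fail along a sequence with $\delta'\to0$ and $t\to\infty$. By (6), along a subsequence, $U$ and the variables $U_i+\gamma^{(i)}U'$ converge jointly to i.i.d. atomless variables. For either sign,

$$
\mathbb P_t\big(U_i+\gamma^{(i)}U'-U>\pm\delta'\text{ for all }i<k\big)\to\frac1{k+1}.
$$

By (5), this is a contradiction. ∎

### A.4 Drift of the curvature estimate

**Lemma 3.** *Consider a regular instance and let $c_0=\Delta/(2\lambda)$. There are constants $C_0,r_0,c>0$ such that, for large $t$:*

*(a) If $r=0$, $\mu>0$ and $C_{t-1}\le c_0$, then $\mathbb E_tJ_t\ge\mu/2$.*

*(b) If the parameters are stable and $C_{t-1}\ge C_0$, then $\mathbb E_tJ_t\le-c$.*

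*Proof.* (a) All $C^{(i)}$ are at most $\Delta/2$, so Lemma 1(a) gives
$$
\theta_i\le2\varepsilon_t\sqrt{n_t}-\sqrt{n_t}\,\Delta(\gamma^{(i)})^2/4 .
$$
Take $\delta$ small in Lemma 2. If $\gamma^{(0)}\le\delta'$, apply Lemma 2(a) and (4). Otherwise all $\gamma^{(i)}\ge\tau^{-m}\delta'$. For large $n_t$, Lemma 2(d) then makes the fallback probability close to one, and $\ln\lambda>\mu$.

(b) If $C_0\ge\eta C_{\mathcal Q}$, then $\theta_i\ge2\varepsilon_t\sqrt{n_t}$. For $r\ge r_0$ with $r_0$ large, Lemma 2(d) gives $\mathbb E_tJ_t\le-\frac12\ln\eta$. For $\mu<0$, also take $C_0\ge\eta G/\delta'$. Lemma 2(b) and (4) then give $\mathbb E_tJ_t\le\mu/2$. ∎

The next lemma is a standard drift bound (cf. Hajek, 1982).

**Lemma 4.** *Let $X_t$ be adapted, with $X_0$ constant and bounded increments. Suppose that $\mathbb E_tX_{t+1}\le X_t-c$ whenever $X_t\ge0$ and $t$ is large. Almost surely, every excursion in $[0,\infty)$ is finite, those beginning at a sufficiently late time $t$ last at most $\ln^2t$ steps, and $X_t\le O(\ln^2t)$.*

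*Proof.* An excursion entered from below starts at a bounded height. To last $k$ steps, its martingale part must gain at least $ck-K$. By Azuma's inequality, this has probability at most $Ke^{-c'k}$. At $k=\ln^2t$ these probabilities are summable, so Borel–Cantelli applies. Letting $k\to\infty$ in the same estimate shows that every excursion is finite, including an initial one. Bounded increments give the last claim. ∎

### A.5 Proof of Theorem 1

By (2), it suffices to bound $Y_t$ from above. We build a potential in which the gains from well-sized steps are offset by the losses from oversized ones.

**Step 1: the effect of a step.** Minimizing over $\gamma_t$ in (2) gives $Y_{t+1}\le Y_t+1$, so $Y_t\le t+1$. With $u=\gamma_tY_t$,

$$
Y_{t+1}-Y_t=\frac{2u-\gamma_tu-u^2}{(1-\gamma_t)^2+\gamma_tu}.
$$

The denominator equals $Y_t/Y_{t+1}\ge\frac12$ and is at most $1+u^2/Y_t$. Therefore

$$
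Y_{t+1}-Y_t\le\min\{1,4u\},\qquad Y_{t+1}-Y_t\le-\tfrac14\min\{u^2,Y_t\}\quad\text{if }u\ge4 . \tag{7}
$$

For a fallback, (2) also gives $Y_{t+1}-Y_t\le(4+4/t)Y_t/t$. Put $x_t=1/C_{t-1}$. An accepted step has

$$
\min\{Y_t,\;x_t/(6\lambda)\}\le u\le\eta x_t/2 . \tag{8}
$$

In the stable case, fix $\kappa\in(\beta,1)$ and set $\kappa'=0$. Otherwise, fix $\kappa\in(\max\{\beta,4\pi\},1)$ and $\kappa'\in(4\pi,\kappa)$. If there is no such $\kappa$, the theorem follows from $Y_t\le t+1$. We will prove that $Y_t=O(t^\kappa)$ almost surely.

**Step 2: the limiting test.** Let $V,V_0,\dots,V_{m-1}$ be independent standard Gaussians. Let $R$ be the first $i$ with $V_i-V\le r$, or $m$ if there is none. Put $J=\min\{R,m-1\}\ln\tau-\ln\eta$. Since $r\ge0$, we have $\mathbb P(R=0)\ge\frac12$ and $\mathbb P(R=m)\le\pi$.

Fix $\bar x$ and consider states with $Y_t\ge t^\kappa$ and $x_t\le\bar x$. Uniformly over these states, $\gamma^{(0)}\to0$ and $U$ converges in law to $V$. Since $2\kappa>\min\{a/2,b\}$,

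$$
|\theta_i-2\varepsilon_t\sqrt{n_t}|\le K\sqrt{n_t}\,t^{-2\kappa}=o(1+\varepsilon_t\sqrt{n_t}).
$$

By (5) and (6), the conditional law of $R_t$ converges to that of $R$, uniformly over these states.

**Step 3: the potential.** In the stable case, Lemma 3(b) and Step 2 give $\mathbb EJ<0$. We set $\psi(x)=-\ln x$.

Otherwise $r<\infty$, so $J$ is not constant. The map $\nu\mapsto\mathbb Ee^{-\nu J}$ is strictly convex and equals one at zero. It therefore differs from one at some $\nu\in\{\frac12,1\}$. We set $\psi(x)=\pm x^\nu$, with the sign for which $\pm(\mathbb Ee^{-\nu J}-1)<0$.

With $K_0$ large and then $X\ge1$ large, define

$$
\Psi(x)=\begin{cases}K_0(\psi(x)-\psi(X)),&x\le X,\\ 2\ln(x/X)/\ln\lambda,&x\ge X,\end{cases}
$$

$$
Z_t=Y_{t+1}-Y_t+\Psi(x_{t+1})-\Psi(x_t)-\kappa'Y_t/t .
$$

We claim that, for some $\xi>0$,

$$
\mathbb E_te^{\xi Z_t}\le1\quad\text{whenever $t$ is large and }Y_t\ge t^\kappa . \tag{9}
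$$

*Case $x_t\le X/\eta$.* Here $x_{t+1}\le X$. In the stable case, $Z_t\le1+K_0J_t$, whose mean is at most $-1$ for large $K_0$. Otherwise, (7) and (8) bound the gain of an accepted step by $\min\{1,2\eta x_t\}\le2\eta x_t^\nu$. Thus

$$
Z_t\le x_t^\nu\Big[2\eta\pm K_0(e^{-\nu J_t}-1)\Big]+\frac{Y_t}t\Big[(4+4/t)\mathbf 1_{R_t=m}-\kappa'\Big].
$$

By Step 2, both brackets have means below a negative constant once $K_0$ and $t$ are large. The choice of $K_0$ does not depend on $X$.

For the remaining cases, $x_t>X/\eta$. By (7) and (8), every accepted step then has $Y_{t+1}-Y_t\le-c_2X^2$ for large $X$ and $t$, where $c_2=(12\eta\lambda)^{-2}$.

*Case $X/\eta<x_t<\lambda X$.* Both $x_t$ and $x_{t+1}$ lie in $[X/(\eta\lambda),\eta\lambda X]$. There $\Psi$ varies by at most $K_2X$, with $K_2$ independent of $X$. Hence
$$
Z_t\le1+K_2X-c_2X^2\mathbf 1_{R_t<m}.
$$
Step 2 gives $\mathbb P_t(R_t<m)\ge\frac13$, so this bound has mean at most $-1$ for large $X$.

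*Case $x_t\ge\lambda X$.* Here $x_{t+1}\ge X$. A fallback gives $Z_t\le1-2=-1$. An accepted step gives $Z_t\le-c_2X^2+2\ln\eta/\ln\lambda\le-1$.

In each case, $Z_t$ is bounded by a sum of at most two terms $\varrho T$, where $\varrho\in[0,K]$ is determined by the history, $|T|\le K$, and $\mathbb E_tT\le-c$. Hoeffding's bound gives $\mathbb E_te^{2\xi\varrho T}\le1$ for a small fixed $\xi$. Cauchy–Schwarz proves (9).

**Step 4: the potential is small.** The function $\Psi$ is bounded below. We show that $\Psi(x_t)\le O(\ln^2t)$ almost surely.

On $(0,X]$, $\Psi$ is bounded unless the parameters are stable. In that case, Lemmas 3(b) and 4 give $\ln C_t\le O(\ln^2t)$.

If $x_t\ge6\lambda(t+1)$, then all trial steps equal one, because $g_t\ge1/(6(t+1))$. For large $t$, Lemma 1(a) gives $\theta_i\le-\sqrt{n_t}\Delta/4$. By Lemma 2(d), the fallback probability is close to one, so $\ln x_t$ has negative drift. Applying Lemma 4 to $\ln(x_t/(6\lambda(t+1)))$ gives $\ln x_t\le O(\ln^2t)$.

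**Step 5: conclusion.** Let (9) hold from time $t_0\ge2$. For $j\ge t_0$, consider $\exp(\xi\sum_{i=j}^{k-1}Z_i)$ as a process in $k\ge j$, stopped when $Y_k<k^\kappa$. By Ville's inequality, its supremum is finite, and exceeds $j^2$ with probability at most $j^{-2}$. By Borel–Cantelli, almost surely all these stopped sums are at most $K\ln j$, for one random constant $K$.

Suppose $Y_t\ge t^\kappa$, and let $[j,t]$ be the longest interval with $j\ge t_0$ on which $Y_k\ge k^\kappa$. Then $Y_j\le j^\kappa+t_0+1$. Telescoping and Step 4 give

$$
Y_k\le j^\kappa+K\ln^2j+\kappa'\sum_{i=j}^{k-1}\frac{Y_i}i\qquad(j\le k\le t).
$$

The discrete Grönwall inequality yields
$$
Y_t\le(j^\kappa+K\ln^2j)\prod_{i=j}^{t-1}\Big(1+\frac{\kappa'}i\Big)\le K'j^\kappa(t/j)^{\kappa'}\le K't^\kappa .
$$
Letting $\kappa$ decrease to its lower limit along a sequence completes the proof. ∎

### A.6 Proof of Theorem 2

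Put $\omega_t=n_t^{-1/4}$. This sequence is nonincreasing and $t\omega_t\to\infty$. Since $r=0$, we have $\mathbb E_t\zeta_t\le K\omega_t^2$ for large $t$. For a constant $L$, call time $t$ *exposed* if

$$
C_{t-1}\ge c_0\quad\text{and}\quad g_t^2\le L\omega_t^2C_{t-1}.
$$

**Step 1: exposed times recur.** Let $C_*=\tau^{m-1}\max\{2C_{\mathcal Q},G\}$, and define

$$
H_t=|\ln(C_{t-1}/C_*)|,\qquad\Phi_t=\ln(h_t+\omega_t)+B\omega_tH_t .
$$

Write $\omega=\omega_t$. Replacing $\omega_{t+1}$ by $\omega$ can only increase $\Phi_{t+1}$. A fallback increases $h_t$ by at most $2C_{\mathcal Q}/t^2=o(\omega^2)$. Using Lemma 1(c), $h_t\le g_t$ and $\ln(1+x)\le x$, we obtain for large $t$

$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le K_1\omega+\mathbb E_t\Xi,\qquad
\Xi=B\omega(H_{t+1}-H_t)-\mathbf 1_{R_t<m}\frac{\gamma_tg_t}{2(g_t+\omega)} .
$$

The constant $K_1$ is independent of $B$, $L$ and $n_0$. Set $c_1=\min\{\mu/2,\ln\eta\}$ and $B=2(K_1+1)/c_1$. We show that $\mathbb E_t\Xi\le-Bc_1\omega/2$ at large unexposed times, provided $L$ is large.

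If $C_{t-1}<c_0$, then $C_t\le\Delta/2\le C_*$. Hence $H_{t+1}-H_t=-J_t$, and Lemma 3(a) applies.

Otherwise $C_{t-1}\ge c_0$ and $g_t^2>L\omega^2C_{t-1}$. Whenever $C_{t-1}\ge C_*/\lambda$, we have $C^{(0)}\ge\max\{2C_{\mathcal Q},G\}$. Then $\theta_0\ge g_t^2/(4\omega^2C^{(0)})\ge L/4$, so

$$
\mathbb P_t(R_t>0)\le K/L^2 . \tag{10}
$$

There are two cases.

- If $C_{t-1}\ge\eta C_*$, then $R_t=0$ gives $H_{t+1}-H_t=-\ln\eta$, and (10) applies.
- If $c_0\le C_{t-1}<\eta C_*$, then $g_t\ge\omega\sqrt{Lc_0}\ge\omega$ for large $L$. Every accepted step has
$$
\frac{\gamma_tg_t}{2(g_t+\omega)}\ge\frac14\min\Big\{1,\frac{\omega\sqrt{Lc_0}}{\tau^{m-1}C_*}\Big\}.
$$
For large $L$ and $n_t$, this gives $\Xi\le-Bc_1\omega$. A fallback gives $H_{t+1}-H_t=-\ln\lambda\le-c_1$ if $C_{t-1}<C_*/\lambda$. Otherwise its probability is bounded by (10).

In both cases, $\Xi\le-Bc_1\omega$ with probability at least $1-K/L^2$. Since always $\Xi\le B\omega\ln(\eta\lambda)$, the claim follows.

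Thus $\mathbb E_t\Phi_{t+1}\le\Phi_t-\omega_t$ at large unexposed times. Let $S$ be the first exposed time from a large time $t_1$ on. Optional stopping and $\Phi_t\ge\ln\omega_t$ give

$$
\mathbb P(S>T)\sum_{t=t_1}^{T-1}\omega_t\le\mathbb E\Phi_{t_1}-\ln\omega_T .
$$

The sum grows polynomially because $a<4$, while the right side is $O(\ln T)$. So almost surely there are infinitely many exposed times.

**Step 2: escape from an exposed time.** Let $t$ be large and exposed. Suppose that

$$
C_{t+j-1}\ge C_{t-1}e^{\mu j/4}\qquad(0\le j\le k). \tag{11}
$$

For $i\ge t$ we have $\gamma_i\le\eta g_i/C_{i-1}+2/t$, and (11) bounds $\sum_{i=t}^{t+k}1/C_{i-1}$ by a constant. Iterating Lemma 1(b) gives $g_{t+k}\le K(g_t+k/t)$. Since $t$ is exposed and $1/t\le\omega_t$,
$$
g_{t+k}^2\le K(1+k)^2\omega_t^2C_{t-1}.
$$
Also $\sqrt{n_{t+k}/n_t}\le K(1+k)^2$. At time $t+k$, therefore,

$$
\gamma^{(0)}\le Ke^{-\mu k/4},\qquad\theta_i\le2\varepsilon_{t+k}\sqrt{n_{t+k}}+K(1+k)^4e^{-\mu k/4}, \tag{12}
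$$

with $K$ independent of $t$ and $k$.

Fix a large integer $N$. By (12) and Lemma 2(c), the first $N$ steps are all fallbacks with probability at least $p_*^N$, for a constant $p_*>0$. These steps preserve (11), because $\ln\lambda>\mu$. On this event, the process
$$
X_k=\ln(C_{t+k-1}/C_{t-1})-\mu k/4
$$
has $X_N\ge3\mu N/4$. For $k\ge N$, (12), Lemma 2(a) and (4) give it drift at least $\mu/4$ until it becomes negative. By Azuma's inequality, it ever becomes negative with probability at most

$$
\sum_{j\ge1}e^{-c(3N+j)^2/j}\le\sum_{j\ge1}e^{-c(6N+j)}\le\tfrac12 .
$$

Hence the event $E=\{\liminf_tt^{-1}\ln C_t>0\}$ has $\mathbb P_t(E)\ge p_*^N/2$ at every large exposed time. Step 1 and Lévy's theorem give $\mathbb P(E)=1$.

**Step 3: the rates.** On $E$, we have $\gamma^{(0)}\to0$ and $\theta_i\to0$. Lemma 2 then gives $\mathbb P_t(R_t\ge k)\to1/(k+1)$. Martingales with bounded increments are $o(t)$, so $t^{-1}\ln C_t\to\mu$ and the fallback frequency tends to $\pi$.

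Accepted steps decay exponentially. Hence $\gamma_t=O(1/t)$, and summation by parts gives $\sum_{j<t}\gamma_j=(2\pi+o(1))\ln t$. Let $t_2$ be the smallest index with $\gamma_j<1$ for all $j\ge t_2$. Then

$$
P_t:=\prod_{j=t_2}^{t-1}(1-\gamma_j)=t^{-2\pi+o(1)} .
$$

By Lemma 1(c), $h_{t+1}/P_{t+1}\le h_t/P_t+C_{\mathcal Q}\gamma_t^2/(2P_{t+1})$. The last terms are summable because $2\pi<1$. So $h_t=O(P_t)$.

**Step 4: equality for Gaussians.** By minimality of $t_2$, the iterate $q_{t_2}$ is a single component. If it is outer, then $W(q_{t_2+1})>0$. If it is inner, Section 6.2 shows that an outer component enters with a positive step, and again $W(q_{t_2+1})>0$. Since $W(q_{t+1})\ge(1-\gamma_t)W(q_t)$, equation (3) gives $h_t\ge cP_t$ for $t>t_2$, with a random $c>0$. ∎

### A.7 Proof of Theorem 3

The case $\beta=0$ follows from $h_t\le G$, so fix $0<\kappa<\beta$. The moment bounds and Borel–Cantelli give $\zeta_t\le t^{-2\beta+o(1)}$ almost surely. By Lemma 1(c), every step increases $h_t$ by at most $t^{-2\beta+o(1)}$.

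Cut the run into blocks at the times $t$ with $C_{t-1}<C_0$, where $C_0$ is the constant of Lemma 3. By Lemmas 3(b) and 4, a late block $[t,t')$ has length $O(\ln^2t)$. Fallbacks increase the curvature estimate. So a block is either a single fallback, or ends with a step accepted at a curvature estimate below $C_0$.

In the first case, Lemma 1(c) gives
$$
h_{t'}\le\Big(1-\frac2{t+2}\Big)h_t+\frac{2C_{\mathcal Q}}{t^2}.
$$
In the second, the last step has $\gamma g/2\ge ch^2$, with $c=1/(2\max\{C_0,G\})$. Using $ch^2\ge t^{-\kappa}h-t^{-2\kappa}/(4c)$ and adding the possible increases within the block,
$$
h_{t'}\le(1-t^{-\kappa})h_t+Kt^{-2\kappa}.
$$

Put $y_t=t^\kappa h_t$. Since $\kappa<1$, late blocks satisfy $y_{t'}\le(1-\sigma)y_t+K\sigma$, with $\sigma=1/(t+2)$ in the first case and $\sigma=t^{-\kappa}/2$ in the second. Thus $y_t$ is bounded at the cuts. Between cuts, $h_t$ increases by $O(t^{-2\kappa})$. So $h_t=O(t^{-\kappa})$ for every $\kappa<\beta$. ∎

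### A.8 Proof of Proposition 5

Since $0\le\varphi(\gamma v)/\gamma^2\le v^2$, the quantity $\hat D_t(\gamma)/\gamma^2$ is an average of variables with uniformly bounded moments of all orders. As $a>0$, Marcinkiewicz–Zygmund and Borel–Cantelli show that, almost surely, all late trials satisfy

$$
|\hat D_t(\gamma)-D_t(\gamma)|\le\Delta\gamma^2/6\le D_t(\gamma)/3 .
$$

Every late trial with $C^{(i)}\ge4C_{\mathcal Q}/3$ is then accepted. Hence $C_t\le\max\{C_{t-1}/\eta,\,4\tau C_{\mathcal Q}/3\}$, and $C_t$ stays bounded.

An accepted step has $D_t(\gamma_t)\le\frac34C_t\gamma_t^2\le\frac34\gamma_tg_t$, so
$$
h_{t+1}\le h_t-ch_t^2\le\Big(1-\frac2{t+2}\Big)h_t+\frac K{(t+2)^2}.
$$
A fallback satisfies the same final bound by Lemma 1(c). Induction gives $h_t=O(1/t)$. ∎
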